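\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\reg}[1]{\mathsf{#1}}

\title{Three Levels of Quantum Memory for\\ Channel Certification with Source Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

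\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, and Zhang determined how many queries it takes to test whether a $d$-dimensional channel equals a given unitary or is $\varepsilon$-far from it in the diamond norm. We ask how far the quantum memory of their algorithms can be reduced. Our tester has controlled access to a $w$-qubit unitary implementing the channel (its source code) and to the inverse. It carries $q$ qubits, and any amount of classical information, from one query to the next. For $d$ a power of two and $w\ge12\log_2(d/\varepsilon)$, we prove that the query complexity is:
\begin{enumerate}[label=(\roman*)]
\item $\Theta(d/\varepsilon^2)$ for $q=0$;
\item $\Theta(d/\varepsilon)$ for every $1\le q\le w-3$;
\item $\Theta(\sqrt d/\varepsilon)$ for $q\ge w$.
\end{enumerate}
Thus one qubit gives the entire advantage of coherent access, while a shortage of three qubits removes the entire advantage of the source code. On sufficiently wide unitaries, the same shortage removes the quadratic speedup of amplitude estimation, even though inverses are available. In contrast, if the source code has no environment and $\varepsilon\le1/d$, the complexity is $\Theta(d/(\varepsilon2^{q/2}))$ for $1\le q\le\log_2d$.
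\end{abstract}

\section{Introduction}

The cost of checking a quantum gate depends on what the tester can do with it. In \emph{channel certification to unitary} \cite{FFGO23}, the tester knows a $d$-dimensional unitary channel $\mathcal U$ and queries a channel $\cE$. With probability at least $2/3$, it must accept if $\cE=\mathcal U$ and reject if $\norm{\cE-\mathcal U}_\diamond\ge\varepsilon$. Chen, Wang, and Zhang \cite{CWZ26} showed that this takes $\Theta(d/\varepsilon^2)$ incoherent queries, $\Theta(d/\varepsilon)$ coherent queries, or $\Theta(\sqrt d/\varepsilon)$ source-code queries. The matching lower bounds come from \cite{FFGO23,RS08,JO26}.

These query counts are optimal, but the faster algorithms use much more memory. The coherent algorithm stores $2\log d$ qubits between queries. The source-code algorithm also stores the whole environment of the circuit, which may be far larger than the system under test. We show that the first cost can be cut to a single qubit, and that for wide circuits essentially none of the second can be saved.

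\paragraph{Source-code access with bounded memory.}
Throughout, $d\ge2$ is a power of two, $\varepsilon\in(0,1)$, and logarithms are binary. A \emph{source code} for $\cE$ is a unitary $W$ on $w$ qubits $\reg{AB}$ such that $\cE(\rho)=\tr_{\reg B}(W(\rho\otimes\ket0\!\bra0_{\reg B})W^\dagger)$. A tester must be correct for every such $W$. One query applies
\[
O_W=\ket0\!\bra0\otimes I+\ket1\!\bra1\otimes W+\ket2\!\bra2\otimes W^\dagger .
\]
A \emph{$q$-qubit tester} works in rounds. In each round it adjoins any number of ancillas to its $q$-qubit memory, applies any operation, and makes one query. It then applies any instrument that outputs $q$ qubits and a classical outcome. Every operation may depend on all earlier outcomes. This is the query analogue of the bounded-memory model of \cite{CCHL21}.

Replacing $W$ by $(U^\dagger\otimes I)W$, where $U$ is the target unitary, lets us assume that the target is the identity channel $\cI$.

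\subsection{Main results}

All three complexities of \cite{CWZ26} appear within the source-code model as the memory varies; see Table~\ref{tab}.

\begin{theorem}\label{thm:main}
Let $w\ge12\log(d/\varepsilon)$. The optimal number of queries of a $q$-qubit tester is
\begin{enumerate}
\item $\Theta(d/\varepsilon^2)$ if $q=0$;
\item $\Theta(d/\varepsilon)$ if $1\le q\le w-3$;
\item $\Theta(\sqrt d/\varepsilon)$ if $q\ge w$.
\end{enumerate}
The upper bounds hold for every $w$, and the first two use only the channel $\cE$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
\textbf{Memory}&\textbf{Assumption}&\textbf{Queries}&\textbf{Upper}&\textbf{Lower}\\
\midrule
$q=0$&none&$\Theta(d/\varepsilon^2)$&Thm.~\ref{thm:ends}&Lem.~\ref{lem:hybrid}\\
$1\le q\le w-3$&$w\ge12\log(d/\varepsilon)$&$\Theta(d/\varepsilon)$&Thm.~\ref{thm:one}&Thm.~\ref{thm:lower}\\
$q\ge w$&none&$\Theta(\sqrt d/\varepsilon)$&Thm.~\ref{thm:ends}&Lem.~\ref{lem:hybrid}\\
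\midrule
$1\le q\le w$&$w=\log d$, $\varepsilon\le1/d$&$\Theta(d/(\varepsilon2^{q/2}))$&Thm.~\ref{thm:smooth}&Lem.~\ref{lem:hybrid}\\
\bottomrule
\end{tabular}
\caption{Certification with a $w$-qubit source code and $q$ qubits of memory.}\label{tab}
\end{table}

Items 1 and 3 are essentially known \cite{FFGO23,JO26,CWZ26}, and we only check them in the present model. The contribution is item 2, and mainly its lower bound. For these testers it raises the bound $\Omega(\sqrt d/\varepsilon)$ of \cite{JO26} to the optimal $\Omega(d/\varepsilon)$. Its proof also applies to amplitude estimation \cite{BHMT02}.

\begin{corollary}\label{cor:ae}
Let $\alpha\in(0,1)$ and $w\ge24\log(2/\alpha)$. Consider deciding whether the component of $W\ket{0^w}$ orthogonal to $\ket{0^w}$ has norm $0$ or $\alpha$. With $w$ qubits of memory, $O(1/\alpha)$ queries to $O_W$ suffice. With $w-3$ qubits, $\Omega(1/\alpha^2)$ are necessary.
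\end{corollary}

Some assumption on $w$ is needed in Theorem~\ref{thm:main}. Without an environment, and at high precision, the complexity decreases steadily with the memory.

\begin{theorem}\label{thm:smooth}
Let $w=\log d$, $\varepsilon\le1/d$, and $1\le q\le\log d$. The optimal number of queries of a $q$-qubit tester is $\Theta(d/(\varepsilon2^{q/2}))$.
\end{theorem}

\begin{remark}
Tang and Wright \cite{TW25} proved that amplitude estimation loses its speedup in large dimension when inverses are forbidden; see \cite{ELZ26,ACC26} for extensions. Regev and Schiff \cite{RS08} proved that search loses its speedup when the oracle is faulty. Our oracle is a fixed, noiseless unitary whose inverse is available. Memory lower bounds are also known for learning states \cite{CCHL21} and for nonadaptive unitary tomography \cite{Mem26}. We know of no earlier result ruling out the amplitude-estimation speedup with memory within a constant number of qubits of the oracle's width.
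\end{remark}

\subsection{Techniques}

\paragraph{One qubit.}
An error of diamond norm $\varepsilon$ either causes infidelity $\Omega(\varepsilon/d)$ or has a Hamiltonian part of norm $\Omega(\varepsilon)$. The first kind is found with $O(d/\varepsilon)$ queries and no memory. The second rotates a randomly encoded qubit by an angle $\Omega(\varepsilon/d)$, so we apply the bootstrapping of \cite{CWZ26,HKOT23} to that qubit. Two-dimensional codes play a similar role in metrology \cite{ZZPJ18}.

\paragraph{The hard instance.}
Call the orthogonal complement of $\reg A\otimes\ket0_{\reg B}$ the \emph{garbage space}. Our faulty source code rotates one input state by an angle $\Theta(\sqrt\varepsilon)$ towards a random garbage vector. Both the faulty code and the correct code then scramble the garbage space by a random reflection $G$. Amplitude amplification makes successive errors add coherently by returning the garbage to the place where it was created. We show that if only a bounded fraction can be returned, then the error behaves like the irreversible fault of \cite{RS08}.

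\paragraph{The return lemma.}
Intuitively, a tester that is three qubits short succeeds in returning the garbage with probability at most about $1/7$ per attempt. A failed attempt scrambles the state again, and this extra layer must be undone first. The number of layers therefore behaves like a random walk biased away from zero.

This picture comes from the recording methods of \cite{Zha19,MH25}. Counting recorded queries is not enough here, because the tester can also scramble irrelevant states. We instead identify the queries in which the ancilla is too small to shelter the garbage. We represent the layer created by such a query with two auxiliary registers. Undoing this layer is then another instance of the same return problem, which we bound by induction.

\subsection{Discussion}

The authors of \cite{CWZ26} asked when stronger access fails to help, and whether their hierarchy has further levels. Theorem~\ref{thm:main} gives an example of the first phenomenon, and Theorem~\ref{thm:smooth} of the second. We leave two questions open.
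\begin{itemize}
\item What is the complexity at $q=w-2$ and $q=w-1$?
\item What happens for $\log d<w<12\log(d/\varepsilon)$? We have not optimized the constant $12$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:ends} treats zero and full memory. Section~\ref{sec:partial} treats partial memory, using the return lemma proved in Section~\ref{sec:return}. Section~\ref{sec:smooth} treats source codes without an environment.

\section{Zero memory and full memory}\label{sec:ends}

\subsection{The algorithms}

Let $p=1-\mathrm F_{\rm ent}(\cE,\cI)$ be the entanglement infidelity. By \cite[Lemma 2.2]{CWZ26},
\begin{equation}\label{eq:cwz}
p\ge\norm{\cE-\cI}_\diamond^2/(8d).
\end{equation}
The \emph{fidelity test} \cite{FFGO23} applies $\cE$ to a Haar-random state $\ket{f_1}$, measures the projector onto $\ket{f_1}$, and rejects on the orthogonal outcome.

We use amplitude amplification \cite{BHMT02} in the following form. Let $V$ be a unitary, $\ket s$ a state, and $P$ a projector, and put $\vartheta=\arcsin\norm{(I-P)V\ket s}$. A run of Grover iterations with $3^i$ uses of $V$ and $V^\dagger$ ends outside $P$ with probability $\sin^2(3^i\vartheta)$, in which case we reject. It stores only the register on which $V$ acts. If $\vartheta>0$, the first $i\ge0$ with $3^i\vartheta\ge\pi/6$ satisfies $3^i\le\pi/(2\vartheta)$ and rejects with probability at least $1/4$. So if $\vartheta\ge\vartheta_0$, trying all $i$ with $3^i\le\pi/(2\vartheta_0)$ rejects with probability at least $1/4$ and costs $O(1/\vartheta_0)$ queries.

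None of our algorithms ever rejects $\cI$. By repetition, it therefore suffices to reject far channels with constant probability.

\begin{theorem}\label{thm:ends}
There is a $0$-qubit tester with $O(d/\varepsilon^2)$ queries and a $w$-qubit tester with $O(\sqrt d/\varepsilon)$ queries.
\end{theorem}

\begin{proof}
Take the operators $B_k$ of Lemma~\ref{lem:decomp}. Given $\ket{f_1}$, the rejection probability of the fidelity test is the variable $\sigma$ of Lemma~\ref{lem:haar} with $m=d$. Its mean is $dp/(d+1)\ge2p/3$. By \eqref{eq:cwz}, $O(d/\varepsilon^2)$ repetitions suffice.

For the second tester, amplify with $V=W$, $\ket s=\ket{f_1}\ket0$, and $P=\ket{f_1}\!\bra{f_1}\otimes I_{\reg B}$. With probability at least $1/16$ we have $\sin^2\vartheta=\sigma\ge\varepsilon^2/(24d)$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:decomp}
The channel $\cE$ has Kraus operators $\sqrt{1-p}\,I+B_0,B_1,B_2,\dots$ with every $B_k$ traceless. The operator $\Xi=\sum_kB_k^\dagger B_k$ has trace $dp$. For some traceless Hermitian $K$,
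\[
\cE(\rho)-\rho=-i[K,\rho]+\cL(\rho),\qquad
\cL(\rho)=\sum_kB_k\rho B_k^\dagger-\tfrac12(\Xi\rho+\rho\Xi).
\]
In particular, $\norm{\cE-\cI}_\diamond\le2\norm K_F+2dp$.
\end{lemma}

\begin{proof}
Mix the Kraus operators unitarily so that the first has nonnegative trace and the others have trace zero. The first trace is then $d\sqrt{1-p}$. Trace preservation reads $\sqrt{1-p}(B_0+B_0^\dagger)=pI-\Xi$. Hence $\tr\Xi=dp$ and $\sqrt{1-p}\,B_0=-iK+(pI-\Xi)/2$ with $K$ traceless and Hermitian. Expanding $\cE(\rho)$ gives the formula. Finally, $\norm{\cL}_\diamond\le2\norm\Xi\le2dp$.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $B_k$ be traceless matrices, let $f_1,\dots,f_d$ be a Haar-random orthonormal basis, and let $2\le m\le d$. Then $\sigma=\sum_k\sum_{l=2}^m\abs{\bra{f_l}B_k\ket{f_1}}^2$ satisfies
\[
\E\sigma=\frac{m-1}{d^2-1}\sum_k\norm{B_k}_F^2,\qquad \Pr[\sigma\ge\E\sigma/2]\ge1/16.
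\]
\end{lemma}

\begin{proof}
A Haar-random unit vector $f\in\mathbb C^d$ satisfies
\begin{equation}\label{eq:moment}
\E\abs{\bra fX\ket f}^2=\frac{\abs{\tr X}^2+\norm X_F^2}{d(d+1)} .
\end{equation}
Given $f_1$, the vector $f_l$ is uniform in $f_1^\perp$. So $y=\abs{\bra{f_l}B_k\ket{f_1}}^2$ has
\[
\E y=\frac{\norm{B_k}_F^2}{d^2-1},\qquad
\E y^2\le\frac{2\,\E\norm{B_kf_1}^4}{d(d-1)}\le4(\E y)^2 .
\]
Minkowski's inequality gives $\E\sigma^2\le4(\E\sigma)^2$. Now apply the Paley--Zygmund inequality.
\end{proof}

\subsection{Lower bound}\label{sec:normal}

We first put an $n$-query tester in a normal form. Write $M=2^q$. We take ancillas and outcome sets to be finite; the Haar-random choices in our algorithms can be drawn from finite weighted $4$-designs. Purify the operation before each query, and refine the outcomes after it so that each has one Kraus operator.

Let $\cK$ be the space of the control, $\reg{AB}$, and the ancillas. Let $\mathcal H_t=\bigoplus_\tau\cK$, where $\tau$ ranges over transcripts of the first $t-1$ rounds. Given $\tau$, the state before the next query is an isometric image of the memory. It therefore lies in a subspace $S_\tau\subseteq\cK$ that does not depend on $W$. The run takes the form $\psi_{t+1}=T_tO_W\psi_t$ for $1\le t\le n$. Here $\psi_1\in S_\emptyset$ is a fixed unit vector, and the $T_t\colon\mathcal H_t\to\mathcal H_{t+1}$ are fixed isometries such that
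\begin{equation}\label{eq:confined}
T_t\text{ maps the summand }\tau\text{ into }\bigoplus_oS_{\tau o},\qquad\text{and every }S_\tau\text{ has dimension at most }M.
\end{equation}
The answer is a function of the final transcript. So if a correct tester has final states $\psi$ on a yes-instance and $\psi'$ on a no-instance, then
\begin{equation}\label{eq:sep}
\abs{\langle\psi,\psi'\rangle}\le\sum_\tau\norm{\psi^\tau}\norm{\psi'^{\tau}}\le2\sqrt2/3 .
\end{equation}

The next lemma is a hybrid argument \cite{BBBV97} on the instance of \cite{JO26}. For uncontrolled queries, its first and third bounds are proved there.

\begin{lemma}\label{lem:hybrid}
For every $w\ge\log d$, a $q$-qubit tester needs $\Omega(\sqrt d/\varepsilon)$ queries and $\Omega(d/(\varepsilon\sqrt M))$ queries. If $q=0$, it needs $\Omega(d/\varepsilon^2)$ queries.
\end{lemma}

\begin{proof}
Compare $W=I$ with $W_v=(I+(e^{i\theta}-1)\ket v\!\bra v)\otimes I_{\reg B}$, where $\abs{e^{i\theta}-1}=\varepsilon$ and $v$ is Haar-random. Applying the second channel to $\ket v\!\bra{v'}$ with $v'\perp v$ shows that it is $\varepsilon$-far from $\cI$. Call the two runs $\psi_t$ and $\psi^v_t$, and put $A_v=O_{W_v}-I$.

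For a fixed unit vector $x$ we have $\E\norm{A_vx}^2\le\varepsilon^2/d$. Hence $\E\norm{\psi_{n+1}-\psi^v_{n+1}}\le n\varepsilon/\sqrt d$, which gives the first bound.

For fixed unit vectors $x,y$ we have $\langle x,A_vy\rangle=\varepsilon\bra vX\ket v$ for some $X$ with $\norm X_1\le1$. By \eqref{eq:moment}, its mean square is at most $2\varepsilon^2/d^2$. Thus the projection of $A_v^\dagger\psi_t$ onto $\bigoplus_\tau S_\tau$ has mean squared norm at most $2M\varepsilon^2/d^2$. One round therefore changes $\E\langle\psi_t,\psi_t^v\rangle$ by at most $\varepsilon\sqrt{2M}/d$, which gives the second bound.

If $q=0$, then $S_\tau$ is spanned by a unit vector $s_\tau$. The two distributions of the next outcome have Bhattacharyya coefficient at least $1-\norm{A_vs_\tau}^2/2$. Also $\E\norm{A_vs_\tau}^4\le2\varepsilon^4/d^2$. By Cauchy--Schwarz over $(v,\tau)$, one round decreases $\E\sum_\tau\norm{\psi_t^\tau}\norm{\psi_t^{v,\tau}}$ by at most $\varepsilon^2/d$. The third bound follows from \eqref{eq:sep}.
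\end{proof}

\section{Partial memory}\label{sec:partial}

\subsection{The algorithm}

The coherent algorithm of \cite[Algorithm 2 and Theorem 3.1]{CWZ26} certifies a qubit channel to precision $\varepsilon'$ with $O(1/\varepsilon')$ uses. It repeatedly applies, to powers of the channel, a test that rejects with probability equal to the entanglement infidelity. The fidelity test rejects with at least $2/3$ of that probability, so it can be substituted at constant overhead. The resulting procedure, which we call $\texttt{QubitCert}$, stores only the qubit being tested.

\begin{algorithm}[ht]
\caption{One-Qubit Certification}\label{alg}
\begin{algorithmic}[1]
\State Run the fidelity test $\lceil3000d/\varepsilon\rceil$ times, and reject if any run rejects.
\State Draw a Haar-random isometry $J=\ket{f_1}\!\bra1+\ket{f_2}\!\bra2$ from $\mathbb C^2$ to $\mathbb C^d$.
\State Let $\cN(\rho)=J^\dagger\cE(J\rho J^\dagger)J+\tr[(I-JJ^\dagger)\cE(J\rho J^\dagger)]\,\ket1\!\bra1$.
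\State \Return the answer of $\texttt{QubitCert}$ on $\cN$ with precision $\varepsilon/(10d)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
A constant number of repetitions of Algorithm~\ref{alg} gives a $1$-qubit tester with $O(d/\varepsilon)$ queries to $\cE$.
\end{theorem}

\begin{proof}
One use of $\cN$ is one round of a $1$-qubit tester, and $\cN$ is the identity if $\cE$ is. Suppose $\norm{\cE-\cI}_\diamond\ge\varepsilon$. If $p\ge\varepsilon/(1000d)$, then line 1 rejects with probability at least $1-e^{-2}$.

Otherwise Lemma~\ref{lem:decomp} gives $\norm K_F\ge\varepsilon/4$ and
\[
\bra2\cN(\ket1\!\bra1)\ket1=-i\bra{f_2}K\ket{f_1}
+\sum_k\bra{f_2}B_k\ket{f_1}\bra{f_1}B_k^\dagger\ket{f_1}-\tfrac12\bra{f_2}\Xi\ket{f_1}.
\]
By Lemma~\ref{lem:haar}, the first term has modulus at least $\varepsilon/(6d)$ with probability at least $1/16$. The remaining terms have total modulus at most $\frac34\bra{f_1}\Xi\ket{f_1}+\frac14\bra{f_2}\Xi\ket{f_2}$. This has mean $p$, so it exceeds $32p$ with probability at most $1/32$. Thus $\norm{\cN-\cI}_\diamond\ge\varepsilon/(10d)$ with probability at least $1/32$.
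\end{proof}

\subsection{Technical lemma}\label{sec:setting}

We state the return lemma here and prove it in Section~\ref{sec:return}.

Let $D$ be even, and write $\cK=(\reg Q\otimes\reg C)\oplus\cK_0$ with $\reg Q=\mathbb C^D$. Let $G$ be a uniformly random traceless reflection on $\reg Q$, that is, a Haar-random conjugate of $I_{D/2}\oplus(-I_{D/2})$. We extend $G$ by the identity on $\cK_0$. All other operators defined on $\reg Q\otimes\reg C$ are extended by zero.

Let $\reg R=\mathbb C^D$ be a reference register. Let $\Phi$ project onto $\ket\Phi=D^{-1/2}\sum_i\ket i_{\reg R}\ket i_{\reg Q}$, and put
\[
\Pi=\Phi+G\Phi G,\qquad\Gamma=G(I-\Pi)=G-G\Phi-\Phi G .
\]
Since $\tr G=0$, we have $\Phi G\Phi=0$. So $\Pi$ is a projector, and it commutes with $G$.

A \emph{state} is a polynomial in the entries of $G$ with values in $\reg X\otimes\reg R\otimes\mathcal H_t$, where $\reg X$ is any finite-dimensional spectator register. States need not be normalized. Inner products and squared norms are averaged over $G$. For a sequence $y=(y_t)$ we write $\norm y^2=\sum_{t=1}^n\norm{y_t}^2$.

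\begin{lemma}[Return lemma]\label{lem:return}
There is an absolute constant $C_0$ with the following property. Let $D\ge C_0n^{12}$ and $M\le D/7$. Let $T_1,\dots,T_n$ be contractions that satisfy \eqref{eq:confined} and do not depend on $G$. Let $c_t$ be states with $\Pi c_t=c_t$ and $\deg c_t\le t$. Define
\[
\phi_1=0,\qquad\phi_{t+1}=T_t(\Gamma\phi_t+c_t).
\]
Then $\norm{\Pi\phi}\le\frac12\norm c$.
\end{lemma}

Here $c_t$ is the garbage handed to the tester at time $t$, and $\Pi\phi_t$ is the garbage that it returns.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
If $w\ge12\log(d/\varepsilon)$ and $q\le w-3$, then every $q$-qubit tester makes $\Omega(d/\varepsilon)$ queries.
\end{theorem}

\begin{proof}
Suppose $n\le c_0d/\varepsilon$ for a small absolute constant $c_0$. Let $\reg Q$ be the garbage space, whose dimension $D=2^w-d\ge\frac78\,2^w$ is even. Then $M\le D/7$ and $D\ge\frac78(n/c_0)^{12}\ge C_0n^{12}$. Let $\reg C$ consist of the ancillas and the control values $1,2$. This gives a decomposition of $\cK$ as in Section~\ref{sec:setting}.

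\textbf{The instances.}
Fix $v=\ket j_{\reg A}\ket0_{\reg B}$. Let $z=D^{-1/2}\sum_iz_i\ket i\in\reg Q$, where the $z_i$ are independent uniform phases. Norms now average over $z$ too. Put $\theta=\arccos(1-\varepsilon)$. Let $V$ be the identity on $\{v,z\}^\perp$, with
\[
Vv=\cos\theta\,v+\sin\theta\,z,\qquad Vz=-\sin\theta\,v+\cos\theta\,z .
\]
The two source codes are $W_0=G$ and $W_1=GV$. The first implements $\cI$. The second implements a channel that maps $\ket j\!\bra l$ to $\cos\theta\,\ket j\!\bra l$ for $l\ne j$, so it is $\varepsilon$-far from $\cI$.

Call the two runs $\psi^0_t$ and $\psi^1_t$. We regard $v^\dagger$ and $z^\dagger$ as maps $\cK\to\reg C$ that vanish on control value $0$. Put $N_j=\sum_{t\le n}\norm{v^\dagger\psi^0_t}^2$. We will prove
\begin{equation}\label{eq:overlap}
\abs{1-\langle\psi^0_{n+1},\psi^1_{n+1}\rangle}\le\sqrt{3\varepsilon N_j}+O(n^3/\sqrt D).
\end{equation}
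Since $\sum_jN_j\le n$, some $j$ has $N_j\le n/d$. For small $c_0$, \eqref{eq:overlap} then contradicts \eqref{eq:sep}.

\textbf{One query on an affine function of $z$.}
Let $\psi=\chi+\sum_iz_i\phi^{(i)}$ have norm at most $1$, where $\chi$ and the $\phi^{(i)}$ do not depend on $z$. Put $\phi=\sum_i\ket i_{\reg R}\phi^{(i)}$.

On control value $1$, let $a=v^\dagger\chi$ and $\beta=\bra\Phi\phi$. Then $z^\dagger\psi=\beta+e$. The remainder $e$ is a combination of the distinct monomials $\bar z_l$ and $\bar z_lz_i$ ($i\ne l$), so $\norm e\le D^{-1/2}$. Set
\begin{equation}\label{eq:rot}
a'=\cos\theta\,a-\sin\theta\,\beta,\qquad\gamma=\sin\theta\,a+\cos\theta\,\beta,
\end{equation}
and let $\Delta=I+(\cos\theta-1)vv^\dagger$. Expanding $V=I+(Vv-v)v^\dagger+(Vz-z)z^\dagger$ gives
\begin{equation}\label{eq:expand}
V\psi=\Bigl[\chi+v(a'-a)+\sum_iz_i\Delta\phi^{(i)}+z(\gamma-\beta)\Bigr]
+\sin\theta\;z\sum_iz_iv^\dagger\phi^{(i)}+(Vz-z)e .
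\end{equation}
The bracket is affine in $z$. The second term is a homogeneous quadratic in the $z_i$, of norm at most $1$. The third has norm at most $2D^{-1/2}$. The query is completed by applying $G$.

On control value $2$ the query is $V^\dagger G$. The same calculation applies to $G\psi$, with $-\theta$ in place of $\theta$. There we define $\beta=-\bra\Phi G\phi$ and keep \eqref{eq:rot}. The new coefficients of $v$ and $\ket\Phi$ are then $a'$ and $-\gamma$.

\textbf{The truncated run.}
Keep only the bracket in every round, starting from $\chi_1=\psi_1$ and $\phi_1=0$. This gives
\[
\chi_{t+1}=T_t\bigl(G\chi_t+v(a_t'-a_t)\bigr),\qquad\phi_{t+1}=T_t\Delta(\Gamma\phi_t+c_t),
\]
where
\[
c_t=G\Pi\phi_t+\begin{cases}G\ket\Phi(\gamma_t-\beta_t)&\text{on control value }1,\\-\ket\Phi(\gamma_t-\beta_t)&\text{on control value }2.\end{cases}
\]
We have $\Pi c_t=c_t$. Since $G\Pi=G\Phi+\Phi G$ has degree $1$, induction gives $\deg\chi_t,\deg\phi_t\le t-1$ and $\deg c_t\le t$. Since \eqref{eq:rot} is a rotation,
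\[
\norm{c_t}^2-\norm{\Pi\phi_t}^2=\norm{\gamma_t}^2-\norm{\beta_t}^2=\norm{a_t}^2-\norm{a_t'}^2=\norm{\chi_t}^2-\norm{\chi_{t+1}}^2 .
\]
In particular, the truncated run has norm at most $1$. Summing over $t$ gives $\norm c^2-\norm{\Pi\phi}^2=\norm\gamma^2-\norm\beta^2\le1$. Lemma~\ref{lem:return}, applied to the contractions $T_t\Delta$, now yields
\[
3\norm\beta^2\le3\norm{\Pi\phi}^2\le\norm c^2-\norm{\Pi\phi}^2\le1 .
\]
Hence $\norm\gamma^2\le4/3$ and $\norm{\beta+\gamma}\le\sqrt3$. By \eqref{eq:rot}, $a_t-a_t'=\tan(\theta/2)(\beta_t+\gamma_t)$, and $\tan^2(\theta/2)\le\varepsilon$. As $\psi^0_{t+1}=T_tG\psi^0_t$, telescoping gives
\begin{equation}\label{eq:vac}
\abs{1-\langle\psi^0_{n+1},\chi_{n+1}\rangle}=\Bigl|\sum_t\langle v^\dagger\psi^0_t,\,a_t-a_t'\rangle\Bigr|\le\sqrt{3\varepsilon N_j}.
\end{equation}

\textbf{The discarded terms.}
The state $\psi^1_{n+1}$ is the final truncated state plus all the discarded terms, each evolved by the rest of the true run. Since $\psi^0_{n+1}$ does not depend on $z$, only their averages over $z$ matter. The third terms in \eqref{eq:expand} contribute $O(n/\sqrt D)$ in total. It remains to show that each quadratic term contributes $O(n^2/\sqrt D)$.

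Fix $G$. For a monomial $\prod_lz_l^{k_l}$ with $k_l\in\mathbb Z$, let $\nu=\sum_l\max(-k_l,0)$ count its conjugated factors. Let $P_i$ project onto the monomials with $\nu\ge i$. Multiplication by $z$ never raises $\nu$. The map $z^\dagger$ raises it by at most one. A monomial with $\nu=i$ can be reached by such a raise through at most $i$ coordinates $l$, each with coefficient $D^{-1/2}$. Hence $\norm{P_iz^\dagger(I-P_i)}\le\sqrt{i/D}$, and so
\[
\norm{P_iO_{W_1}(I-P_i)}\le2\sqrt{i/D},\qquad P_2O_{W_1}(I-P_1)=0 .
\]
Let $U_z$ denote the rest of the run after round $t$. By induction over the rounds, every unit vector $s$ independent of $z$ satisfies $\norm{P_1U_zs}=O(n/\sqrt D)$ and $\norm{P_2U_zs}=O(n^2/D)$.

After $T_t$, the quadratic term has the form $\bigoplus_\tau\sum_sf_{\tau,s}(z)\,s$. Here $s$ ranges over an orthonormal basis of $S_\tau$, and each $f_{\tau,s}$ is a homogeneous quadratic. Therefore $\norm{\E_z[f_{\tau,s}U_zs]}\le\norm{f_{\tau,s}}\norm{P_2U_zs}$. There are at most $M$ vectors $s$ for each $\tau$, and different $\tau$ have orthogonal continuations. So the average of the evolved term has norm $O(\sqrt M\,n^2/D)=O(n^2/\sqrt D)$. Together with \eqref{eq:vac}, this proves \eqref{eq:overlap}.
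\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
The upper bound is amplitude amplification. For the lower bound, take $d=2$, $j=0$, and $\sin\theta=\alpha$ above. Then $\alpha^2/2\le\varepsilon\le\alpha^2$, so $w\ge12\log(d/\varepsilon)$. The codes $W_0$ and $W_1$ have amplitudes $0$ and $\alpha$. Apply \eqref{eq:overlap} with $N_0\le n$.
\end{proof}

\section{The return lemma}\label{sec:return}

We use the setting of Section~\ref{sec:setting}.

\subsection{The proof}

Let $E_{ij}=\ket i\!\bra j$. For anti-Hermitian $A$, differentiate functions of $G$ along $G\mapsto e^{sA}Ge^{-sA}$ at $s=0$, and extend complex-linearly in $A$. Taking $A=E_{ij}$ gives derivations $\partial_{ij}$ with $\partial_{ij}G=[E_{ij},G]$. They do not raise degree. By invariance of the measure, $\partial_{ij}^\dagger=\partial_{ji}$. Define the Hermitian operator
\[
H=\frac1D\sum_{i,j}(E_{ij})_{\reg Q}\,\partial_{ji}.
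\]
For a constant vector $y\in\reg Q$ one has $Hy=0$ and $H(Gy)=Gy$. Informally, $H$ selects the part of a state on which the next $G$ undoes an earlier one.

To represent one layer of scrambling, we add registers $\reg R',\reg Y\cong\mathbb C^D$. For a state $\xi$ with these extra registers, put $\xi_{ij}=\bra i_{\reg R'}\bra j_{\reg Y}\xi$ and
\[
L\xi=D^{-1/2}\sum_{i,j}(E_{ji})_{\reg Q}\,\xi_{ij},\qquad F\xi=D^{-1/2}\sum_{i,j}\partial_{ji}\,\xi_{ij}.
\]
On $\reg Q\otimes\reg C$, the map $L^\dagger$ is an isometry: it moves the content of $\reg Q$ into $\reg Y$ and prepares $\ket\Phi$ on $\reg R'\reg Q$. The map $F$ turns a state with the extra registers back into an ordinary state.

Define $\Phi',\Pi',\Gamma'$ like $\Phi,\Pi,\Gamma$, with $\reg R'$ in place of $\reg R$. Define $H_{\reg Y}$ and $\Pi_{\reg Y}$ like $H$ and $\Pi$, with $\reg Y$ in place of $\reg Q$; these two act trivially on $\cK$. Directly from the definitions,
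\begin{equation}\label{eq:L}
L^\dagger L=\Phi',\qquad LGL^\dagger=0,\qquad HL=LH_{\reg Y},\qquad\Pi L=L\Pi_{\reg Y}.
\end{equation}
The other facts we need are Lemmas~\ref{lem:small}--\ref{lem:F} below.

\begin{proof}[Proof of Lemma~\ref{lem:return}]
Put $\delta=n^3D^{-1/4}\le C_0^{-1/4}$. All implicit constants are absolute, and all states below have degree at most $n+2$.

We prove, by downward induction on $t_0$, that the lemma holds for every spectator $\reg X$ whenever $c_t=0$ for $t<t_0$. If $t_0=n$, then $\phi_1=\dots=\phi_n=0$. Let $t_0<n$, and normalize $\norm c=1$.

\textbf{Step 1: Queries with a small ancilla.}
Let $\omega_\tau$ be the operator that Lemma~\ref{lem:small} associates with $S_\tau$. Let $\reg C_\tau\subseteq\reg C$ be spanned by its eigenvectors with eigenvalue above $\sqrt D$. Since $\tr\omega_\tau\le D$, we have $\dim\reg C_\tau\le\sqrt D$. Let $\Lambda$ project onto $\bigoplus_\tau\reg Q\otimes\reg C_\tau$. It commutes with $G,\Pi,H$, and $L$. By Lemma~\ref{lem:small}, every state $y$ in the range of some $T_t$ satisfies
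\begin{equation}\label{eq:light}
\norm{\Pi(I-\Lambda)y}\le\sqrt2\,D^{-1/4}\norm y .
\end{equation}
The same holds for $\Pi'$.

\textbf{Step 2: Splitting off one layer.}
Starting from $u_1=0$ and $\xi_1=0$, define
\begin{align}
x_t&=\Lambda u_t,\qquad m_t=\Gamma(I-H)x_t,\qquad r_t=L\xi_t,\notag\\
u_{t+1}&=T_t\bigl(\Gamma(u_t-x_t+Hx_t+\Lambda r_t)+c_t\bigr),\label{eq:u}\\
\xi_{t+1}&=T_t\bigl(\Gamma'\xi_t+L^\dagger m_t\bigr).\label{eq:xi}
\end{align}
Thus $m_t$ is the part that acquires a new layer, and $r_t$ is the part whose layer is undone. Step 5 will show that $\phi_t$ is close to $u_t+F\xi_t$.

Inductively, $\deg u_t,\deg\xi_t\le t-1$ and $\deg m_t\le t$. Also $m_t=0$ for $t\le t_0$, and $\Pi'L^\dagger m_t=L^\dagger m_t$. So the induction hypothesis applies to \eqref{eq:xi}, with reference $\reg R'$ and spectator $\reg{XRY}$. Together with Lemma~\ref{lem:H}(b), it gives
\begin{equation}\label{eq:ind}
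\norm r=\norm{\Phi'\xi}\le\tfrac12\norm m\le(\tfrac12+O(\delta))\norm x .
\end{equation}

\textbf{Step 3: Balance of norms.}
Put $h_t=(I-\Pi)Hx_t$. The vectors $\Gamma(u_t-x_t)$, $\Gamma(Hx_t+\Lambda r_t)$, and $c_t$ are mutually orthogonal: $\Lambda$ separates the first two, and $\Pi$ separates both from the third. Hence
\begin{equation}\label{eq:energy}
\norm{u_{t+1}}^2\le\norm{u_t}^2-\norm{x_t}^2+(\norm{h_t}+\norm{r_t})^2+\norm{c_t}^2 .
\end{equation}
Sum over $t$, and use $(a+b)^2\le4a^2+\frac43b^2$ and \eqref{eq:ind}. This gives
\[
\norm x^2\le1+4\norm h^2+(\tfrac13+O(\delta))\norm x^2 .
\]
On transcript $\tau$, the state $x_t$ takes values in $\reg X\otimes\reg R\otimes\Lambda S_\tau$, and $\dim\Lambda S_\tau\le D/7$. So Lemma~\ref{lem:H}(c) gives $\norm{\Pi x}^2+\norm h^2\le(\frac17+O(\delta))\norm x^2$. Eliminating $\norm h$, we obtain
\[
(\tfrac2{21}-O(\delta))\norm x^2+4\norm{\Pi x}^2\le1 .
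\]
For large $C_0$ the first coefficient is at least $1/11$. Since $\norm x\ge\norm{\Pi x}$,
\begin{equation}\label{eq:mainbound}
\norm x=O(1),\qquad\norm{\Pi x}\le0.495 .
\end{equation}
Now \eqref{eq:energy} gives $\norm{u_t}=O(1)$. The two summands inside \eqref{eq:xi} are orthogonal, so $\norm{\xi_t}\le\norm m=O(1)$ as well.

\textbf{Step 4: Properties of $\xi_t$.}
We establish four facts.

\emph{(i) $\norm{(I-\Lambda)r_t}=O(D^{-1/4})$.} This norm equals $\norm{\Phi'(I-\Lambda)\xi_t}$, so \eqref{eq:light} applies.

\emph{(ii) $\norm{(I-H)m_t}=O(n^2/D)$, and $(I-H)L\xi_t$ and $(I-H)LG\xi_t$ have norm $O(n^3/D)$.}
By Lemma~\ref{lem:H}(a), $(I-H)m_t=GH(I-\Pi)(I-H)x_t$. By Lemma~\ref{lem:H}(b), both $[H,\Pi]$ and $H-H^2$ have norm $O(n^2/D)$. This gives the first claim. The operator $H_{\reg Y}$ commutes with $T_t$ and $\Phi'$, so Lemma~\ref{lem:F}(c) gives $\norm{[H_{\reg Y},\Gamma']}\le6/D$. By \eqref{eq:xi} and \eqref{eq:L},
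\[
\norm{(I-H_{\reg Y})\xi_{t+1}}\le\norm{(I-H_{\reg Y})\xi_t}+6\norm{\xi_t}/D+\norm{(I-H)m_t}.
\]
Thus $\norm{(I-H_{\reg Y})\xi_t}=O(n^3/D)$. The other two claims follow from \eqref{eq:L} and Lemma~\ref{lem:F}(c).

\emph{(iii) $\Pi L\xi_t=\Pi LG\xi_t=0$.}
We have $\Pi_{\reg Y}L^\dagger m_t=L^\dagger\Pi m_t=0$. The operator $\Pi_{\reg Y}$ commutes with $T_t$, $\Gamma'$, and $G$, because for each value of $G$ they act on different registers. So $\Pi_{\reg Y}\xi_t=\Pi_{\reg Y}G\xi_t=0$. Now use \eqref{eq:L}.

\emph{(iv) $\norm{\Pi F\xi_t}=O(n^{3/2}D^{-1/4})$.}
Fix $G$ and a transcript $\tau$. On the relevant prefix $\tau'$ of $\tau$, each earlier injection $L^\dagger m_s$ lies in $\reg{XRY}\otimes\ket\Phi_{\reg R'\reg Q}\otimes\reg C_{\tau'}$. All later operations in \eqref{eq:xi} act trivially on $\reg{XRY}$. So the $\tau$-component of $\xi_t$ lies in $\reg{XRY}\otimes S$ for a subspace $S\subseteq\reg R'\otimes\cK$ of dimension at most $n\sqrt D$. The same is true of $G\xi_t$, with $GS$ in place of $S$. Lemma~\ref{lem:small}, with $\reg R'$ absorbed into $\cK$, gives
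\[
\norm{\Phi\xi_t},\ \norm{\Phi G\xi_t}=O(\sqrt n\,D^{-1/4}).
\]
Since $\Phi$ commutes with $F$, we have $\Phi F\xi_t=F\Phi\xi_t$. By Lemma~\ref{lem:F}(b) and (iii), also $\Phi GF\xi_t=F\Phi G\xi_t$. The claim follows from $\norm F=O(n)$.

\textbf{Step 5: The splitting is accurate.}
Let $\zeta_t=\phi_t-u_t-F\xi_t$. The map $F$ commutes with $T_t$, and $FL^\dagger=H$. Therefore
\begin{equation}\label{eq:zeta}
\zeta_{t+1}=T_t\bigl(\Gamma\zeta_t+(I-H)m_t+g_t\bigr),\qquad g_t=\Gamma F\xi_t-F\Gamma'\xi_t-\Gamma\Lambda r_t .
\end{equation}
Both $L$ and $LG$ vanish on the range of $I-\Pi'$. So Lemma~\ref{lem:F}(b) gives $F\Gamma'=GF(I-\Pi')$. It also gives $FGL^\dagger=-G(I-H)$ on $\reg Q\otimes\reg C$. Since $\Pi'=L^\dagger L+GL^\dagger LG$, it follows that
\[
F\Pi'\xi_t=Hr_t-G(I-H)LG\xi_t .
\]
Finally, $\Gamma\Lambda r_t=G\Lambda r_t$ by (iii). Substituting these identities,
\[
g_t=G\bigl[(I-\Lambda)r_t-(I-H)L\xi_t-G(I-H)LG\xi_t-\Pi F\xi_t\bigr].
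\]
By Step 4, $\norm{g_t}=O(n^{3/2}D^{-1/4})$. So \eqref{eq:zeta} gives $\norm{\zeta_t}=O(n^{5/2}D^{-1/4})$ and $\norm\zeta=O(\delta)$.

We conclude from \eqref{eq:mainbound}, \eqref{eq:light}, and (iv) that
\[
\norm{\Pi\phi}\le\norm{\Pi x}+\norm{\Pi(I-\Lambda)u}+\norm{\Pi F\xi}+\norm\zeta\le0.495+O(\delta).
\]
This is at most $1/2$ for large $C_0$. No implicit constant depends on $t_0$ or $\reg X$, so the induction closes.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:small}
Let $P$ project onto a subspace $S\subseteq\cK$. Let $\omega\ge0$ be the partial trace over $\reg Q$ of the $\reg Q\otimes\reg C$ block of $P$, so that $\tr\omega\le\dim S$. For every projector $N$ on $\reg C$ and every vector $y\in\reg X\otimes\reg R\otimes S$,
\[
\norm{\Phi Ny}^2\le\norm{N\omega N}\,\norm y^2/D .
\]
The same bound holds with $G\Phi G$ in place of $\Phi$.
\end{lemma}

\begin{proof}
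We have $\Phi P\Phi=\Phi\otimes\omega/D$, so $\norm{\Phi NP}^2=\norm{N\omega N}/D$. The projector $GPG$ has the same partial trace as $P$.
\end{proof}

In the next two lemmas, $1\le k\le\sqrt D$, and operator norms are taken on states of degree at most $k$.

Both proofs use a standard tensor model. Let $\pi$ map $\bigoplus_{\ell\le k}(\mathbb C^D)^{\otimes2\ell}$ onto the polynomials of degree at most $k$ by
\[
\pi\ket{a_1,b_1,\dots,a_\ell,b_\ell}=G_{a_1b_1}\cdots G_{a_\ell b_\ell}.
\]
Then $\partial_{ij}\pi=\pi A_{ij}$, where $A_{ij}$ is the sum of $E_{ji}$ over the $a$-factors minus the sum of $E_{ij}$ over the $b$-factors. Since $A_{ij}^\dagger=A_{ji}$ and $\partial_{ij}^\dagger=\partial_{ji}$, the isometry $\pi^\dagger(\pi\pi^\dagger)^{-1/2}$ intertwines $\partial_{ij}$ with $A_{ij}$. We may therefore bound norms and quadratic forms with $A_{ij}$ in place of $\partial_{ij}$. In the summand $\ell$, the operator $H$ becomes
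\begin{equation}\label{eq:tensor}
\sum_{l=1}^\ell\Phi_l-\frac1D\sum_{l=1}^\ell\mathrm{SWAP}_l .
\end{equation}
Here $\Phi_l$ is the maximally entangled projector on $\reg Q$ and the $l$-th $a$-factor, and $\mathrm{SWAP}_l$ exchanges $\reg Q$ with the $l$-th $b$-factor.

\begin{lemma}\label{lem:H}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $HG=G(I-H)$ on $\reg Q\otimes\reg C$.
\item The operators $H^2-H$, $\Pi H-G\Phi G$, and $H\Pi-G\Phi G$ have norm $O(k^2/D)$. In particular, $\norm H,\norm{I-H}\le1+O(k^2/D)$.
\item Let $S\subseteq\reg Q\otimes\reg C$ be a fixed subspace of dimension at most $M\le D$. If $x$ has degree at most $k$ and takes values in $\reg X\otimes\reg R\otimes S$, then
\[
\norm{\Pi x}^2+\norm{(I-\Pi)Hx}^2\le\bigl(M/D+O(k^2/\sqrt D)\bigr)\norm x^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\partial_{ji}y=y'([E_{ji},G])$, where $y'$ is the differential of the polynomial $y$ at $G$. The Leibniz rule gives
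\[
D\,H(Gy)=\sum_{i,j}E_{ij}[E_{ji},G]\,y+\sum_{i,j}E_{ij}G\,y'([E_{ji},G]).
\]
The first sum is $DGy-(\tr G)y=DGy$. The tensor $\sum_{i,j}E_{ij}\otimes E_{ji}$ is invariant under conjugation by $G\otimes G$. So in the second sum we may replace $(E_{ij},E_{ji})$ by $(GE_{ij}G,GE_{ji}G)$. Since $[GE_{ji}G,G]=-[E_{ji},G]$, that sum equals $-D\,GHy$.

(b) Put $\Phi_0=\Phi$. For $l\ne l'$ we have $\norm{\Phi_l\Phi_{l'}}=1/D$. So \eqref{eq:tensor} gives $\norm{H^2-H}=O(k^2/D)$ and $\norm{\Phi H}=\norm{H\Phi}=O(k/D)$. By (a),
\[
\Pi H-G\Phi G=\Phi H-G\Phi HG,\qquad H\Pi-G\Phi G=H\Phi-GH\Phi G .
\]
Apply the bounds on $\Phi H$ and $H\Phi$ in degree $k+1$.

(c) The left-hand side is $\norm{\Phi x}^2+\norm{G\Phi Gx}^2+\norm{Hx}^2-\norm{\Pi Hx}^2$. By (b), this equals $\langle x,(\Phi+H)x\rangle+O(k^2/D)\norm x^2$. Let $P$ project onto $S$. By \eqref{eq:tensor}, it suffices to bound $\norm{P\sum_{l=0}^\ell\Phi_lP}$. This equals the norm of the block matrix $(\Phi_lP\Phi_{l'})_{l,l'}$.

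The diagonal blocks have norm at most $M/D$, as in Lemma~\ref{lem:small}. Up to isometries and identity factors, an off-diagonal block is $1/D$ times the partial transpose of $P$ on $\reg Q$. Its norm is thus at most $\norm P_F/D\le D^{-1/2}$. The block matrix therefore has norm at most $M/D+kD^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:F}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $FL^\dagger=H$ and $\norm F\le2k$.
\item $FG-GF=LG-GL$.
\item $\norm{[H_{\reg Y},G]}\le2/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity follows from $(L^\dagger y)_{ij}=D^{-1/2}E_{ij}y$. In the tensor model, $F$ is a sum of at most $2k$ row operators, one for each tensor factor. Each has norm $1$, because $D^{-1}\sum_{i,j}E_{ij}E_{ji}=I$.

(b) By the Leibniz rule, $(FG-GF)\xi=D^{-1/2}\sum_{i,j}[E_{ji},G]\,\xi_{ij}=(LG-GL)\xi$.

(c) By the Leibniz rule, $[H_{\reg Y},G]=D^{-1}[\mathrm{SWAP}_{\reg{YQ}},G]$.
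\end{proof}

\section{Source code without an environment}\label{sec:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Lemma~\ref{lem:hybrid} gives the lower bound. For the upper bound, recall that $M=2^q\le d$, and let $c_1$ be a small absolute constant.

\textbf{The algorithm.}
First run the tester of Theorem~\ref{thm:one} with precision $c_1\sqrt M/d$. This costs $O(d^2/\sqrt M)$ queries, which is $O(d/(\varepsilon\sqrt M))$ because $\varepsilon\le1/d$.

Next draw a Haar-random isometry $J\colon\mathbb C^M\to\mathbb C^d$. One round applies $J^\dagger WJ$ or its adjoint to the memory: encode, query, reject if the state has left the range of $J$, and decode. Use these operations in place of $V$ and $V^\dagger$ in amplitude amplification, with $\ket s=\ket1$, $P=\ket1\!\bra1$, and $\vartheta_0=\varepsilon\sqrt M/(8d)$. This also costs $O(d/(\varepsilon\sqrt M))$ queries.

\textbf{Correctness.}
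If $\cE=\cI$, then $W$ is a scalar and the algorithm accepts. Suppose $\eta=\norm{\cE-\cI}_\diamond\ge\varepsilon$. The first stage handles $\eta\ge c_1\sqrt M/d$, so assume that $\eta$ is smaller.

The shortest arc containing the spectrum of $W$ has length $2\arcsin(\eta/2)$ \cite[Lemma 1]{JO26}. So up to a phase, $W=e^{-iK}$ with $K$ traceless and Hermitian and $\eta/2\le\norm K\le2\eta$. Up to the same phase, $J^\dagger WJ$ is within $O(\eta^2)$ of the unitary $V=\exp(-iJ^\dagger KJ)$. By Lemma~\ref{lem:haar} with $m=M$, with probability at least $1/16$,
\[
\norm{(I-P)V\ket1}\ge\frac{\eta\sqrt M}{4d}-O(\eta^2)\ge\frac{\eta\sqrt M}{8d}.
\]
In that event, one of the amplification runs has length $O(d/(\eta\sqrt M))$ and would reject with probability at least $1/4$ if it used $V$. Using $J^\dagger WJ$ instead changes the modulus of its accepting amplitude by $O(\eta d/\sqrt M)=O(c_1)$. For small $c_1$, it still rejects with probability at least $1/5$.
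\end{proof}

\end{document}
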